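# ON THE INTERIOR PROBLEM IN TIME-OF-FLIGHT POSITRON EMISSION TOMOGRAPHY

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the idealised time-of-flight model of Zhang (1992), with Poisson counts and in any dimension $d\ge2$, when only the lines meeting a bounded open convex *field of view* $\Omega$ are recorded. The aim is to estimate a Hölder smooth activity at a point $x\in\Omega$. Let $n$ be the exposure, let the timing errors be $N(0,\sigma^2)$, and let the support be unrestricted or confined to a ball whose radius grows faster than $\sqrt{\log n}$. We show that the minimax mean square error is $\exp\{-(2+o(1))\,m(x)\sqrt{\log n}/\sigma\}$, where $m(x)^2$ is the supremum of the variances of distributions on $\Omega$ with mean $x$. Without time of flight no uniformly consistent estimator exists. When $\Omega$ is a ball we give an exact local inversion formula. It yields the complete-data rate for symmetric errors whose characteristic function is bounded below by a slowly enough decaying exponential, and a phase transition for Cauchy errors. For normal errors and a concentric support of fixed radius, it yields the exact constant in an exponent of order $\log n/\log\log n$.

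*Key words and phrases:* Analytic disc, deconvolution, interior problem, minimax, time of flight, X-ray transform.

## 1. Introduction

In positron emission tomography (PET), each recorded event identifies a line on which an emission took place. A *time-of-flight* scanner also reports a noisy position along that line (Snyder, Thomas and Ter-Pogossian (1981)). The minimax theory of PET was developed by Johnstone and Silverman (1990), and Zhang (1992) asked whether time of flight improves the rate of convergence. For a fixed timing resolution he found that it can improve only the constant.

That conclusion assumes that every line is recorded. Here we study the *interior problem*, in which only the lines through a region of interest are recorded, and find a very different answer.

### 1.1. The basic setup

Emissions $X_i$ form a Poisson process on $\mathbb R^d$, $d\ge2$, with intensity $ng$. Each emission produces a pair $(Y_i,a_i)$ with

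$$Y_i=X_i+\epsilon_i a_i. \tag{1.1}$$

The direction $a_i$ has the uniform distribution $da$ on the unit sphere $S^{d-1}$. The timing error $\epsilon_i$ has a known symmetric law with characteristic function $\phi$. Directions and errors are independent of each other and of the emissions.

For $p>0$, let $\|g\|_{(p)}$ be the Hölder norm on $\mathbb R^d$. It is the sum of the supremum norms of the derivatives of order at most $k=\lceil p\rceil-1$ and the $(p-k)$-Hölder seminorms of those of order $k$. For $B>0$ and $0<R\le\infty$, we say that $g\in C^R_{p,B}$ if

1. $g\ge0$ and $\int g\le1$,
2. $\|g\|_{(p)}\le B$,
3. $g(y)=0$ for $|y|\ge R$.

### 1.2. New problem and model

**Model:** Fix a bounded open convex set $\Omega$. The pair $(Y_i,a_i)$ is recorded only if it belongs to

$$\mathcal L_\Omega=\{(y,a):\ \text{the line } y+\mathbb Ra \text{ meets }\Omega\}.$$

The data are thus a Poisson process on $\mathcal L_\Omega$ with intensity $nf_g(y,a)\,dy\,da$, where

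$$f_g(y,a)=E\,g(y-\epsilon a). \tag{1.2}$$

**Problem:** For $x\in\Omega$, determine the minimax mean square error

$$\mathrm{MMSE}_n(x;R)=\inf_{\hat T}\ \sup_{g\in C^R_{p,B}}E|\hat T-g(x)|^2 .$$

Without time of flight, activity outside $\Omega$ can mask a change of activity inside it, and $g(x)$ is in general not identifiable (Natterer (1986), Section VI.4). With normal timing errors identifiability is immediate, since one can deconvolve along each line. But normal deconvolution converges only at logarithmic rates (Fan (1991)). We show that much more is possible, and determine how the gain depends on the geometry of $\Omega$ and on the timing law.

Section 2 gives a local inversion formula for a ball and an estimator based on it. Section 3 states the minimax results, the main one being Theorem 2. Section 4 compares them with earlier work and gives conditions under which the complete-data rate survives. Section 5 contains the proofs.

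## 2. Estimator

All our estimators have the form $n^{-1}\sum_i k(Y_i,a_i)$, with $k$ vanishing off $\mathcal L_\Omega$. Their mean and variance are

$$\iint kf_g\,dy\,da=\iint g(y)\,Ek(y+\epsilon a,a)\,dy\,da,\qquad \frac1n\iint k^2f_g\,dy\,da. \tag{2.1}$$

In particular, the variance is at most $n^{-1}\sup k^2$. We write $y_a=y-(y\cdot a)a$ for the projection of $y$ on $a^\perp$.

### 2.1. Filtered backprojection

Fix a smooth $\eta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. For $0<h\le1$, let $K_h$ be the kernel on $\mathbb R^d$ with Fourier transform $\eta(h|\xi|)$. The usual ramp filter is

$$\Lambda_h(v)=\frac{|S^{d-1}|}{(2\pi)^d|S^{d-2}|}\int_{a^\perp}|\xi|\,\eta(h|\xi|)\,e^{i\xi\cdot v}d\xi,\qquad v\in a^\perp .$$

With $c_d=1/(\pi|S^{d-2}|)$, it satisfies

$$\int\Lambda_h(w_a)\,da=K_h(w),\qquad |\Lambda_h(v)|\le \frac{C}{(h+|v|)^{d}},\qquad \Lambda_h(v)=-\frac{c_d}{|v|^{d}}+O(h^p), \tag{2.2}$$

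the last uniformly for $|v|$ bounded away from $0$. The first relation follows from polar coordinates. The others follow by scaling from two facts. Off the origin, the inverse Fourier transform of $|\xi|$ on $\mathbb R^{d-1}$ is $-2|v|^{-d}/|S^{d-1}|$. That of $|\xi|(1-\eta(|\xi|))$ decreases faster than any power at infinity.

### 2.2. A local inversion formula

Let $\Omega=\{|y|<\rho\}$ and $|x|<\rho_1<\rho$. Let $\chi:\mathbb R^d\to[0,1]$ be smooth and radial, supported in $\Omega$, and equal to $1$ for $|y|\le\rho_1$. Define

$$k_h(y,a)=\chi(y_a)\Lambda_h(y_a-x_a),\qquad \nu(y,a)=c_d\,\frac{\nabla\chi(y_a)\cdot(y_a-x_a)}{|y_a-x_a|^d},$$

$$J(y,a)=\frac{(y\cdot a)\,\big((y+x)\cdot a\big)}{|y|^2-|x|^2}.$$

We read $\nu$ and $\nu J$ as $0$ where $\nabla\chi(y_a)=0$. The functions $k_h$ and $\nu$ depend only on the line $y+\mathbb Ra$, and vanish off $\mathcal L_\Omega$.

**Theorem 1.** *For every $p>0$, uniformly in $y\in\mathbb R^d$,*

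$$\int (k_h+\nu J)(y,a)\,da=K_h(y-x)+O(h^p). \tag{2.3}$$

*The constant depends only on $d$, $p$ and a lower bound for $\rho_1-|x|$. Hence, if $g$ is bounded, integrable and continuous at $x$,*

$$g(x)=\lim_{h\to0}\iint k_h\,g\,dy\,da+\iint\nu J\,g\,dy\,da. \tag{2.4}$$

The first term of (2.4) is filtered backprojection of the truncated data. The second replaces all the missing lines exactly. It uses the position of the emission only on lines that graze the boundary of $\Omega$.

### 2.3. Local deconvoluting kernel estimator (LDK)

Write $y=v+ta$ with $v\in a^\perp$. Where $\nu\ne0$, put $\mu=(|v|^2-|x|^2)^{1/2}$. Then

$$J=\frac{t(t+x\cdot a)}{t^2+\mu^2}=1-\int_0^\infty e^{-\mu\omega}\{\mu\cos\omega t-(x\cdot a)\sin\omega t\}\,d\omega. \tag{2.5}$$

Thus high frequencies along the line enter (2.4) with exponentially small weight.

Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Let $\lambda\ge1$ be such that $\phi$ has no zero in $[0,\lambda]$. Deconvolving as in Stefanski and Carroll (1990), set

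$$J_\lambda(y,a)=1-\int_0^\lambda e^{-\mu\omega}\{\mu\cos\omega t-(x\cdot a)\sin\omega t\}\frac{\psi(\omega-\lambda)}{\phi(\omega)}\,d\omega .$$

Take $\rho_1=\rho-(\rho-|x|)/(2\lambda)$ and choose $\chi$ with $|\nabla\chi|\le C\lambda$. With $h=n^{-1/(2p+d+1)}$, the LDK is

$$\hat g_\lambda(x)=\frac1n\sum_i(k_h+\nu J_\lambda)(Y_i,a_i). \tag{2.6}$$

## 3. Asymptotic Properties

Throughout, $\gamma=2p/(2p+d+1)$, so that $n^{-\gamma}$ is the complete-data rate.

### 3.1. Normal errors and a convex field of view

For $x\in\Omega$, define $m=m(x)>0$ by

$$m^2=\sup\Big\{\sum_j\alpha_j|v_j-x|^2:\ v_j\in\Omega,\ \alpha_j\ge0,\ \sum_j\alpha_j=1,\ \sum_j\alpha_jv_j=x\Big\}, \tag{3.1}$$

where the sums are finite. Lemma 5.1 gives the dual description

$$m^2=\min\{\rho^2-|x-o|^2:\ \Omega\subset\{y:|y-o|<\rho\}\}. \tag{3.2}$$

For a ball, $m$ is half the length of the shortest chord through $x$.

**Theorem 2.** *Let $\epsilon\sim N(0,\sigma^2)$ with $\sigma>0$ fixed. Let $R_n/\sqrt{\log n}\to\infty$, where $R_n=\infty$ is allowed. Then for every bounded open convex $\Omega\subset\mathbb R^d$, every $x\in\Omega$ and all $p,B>0$,*

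$$\lim_{n\to\infty}\frac{\log\mathrm{MMSE}_n(x;R_n)}{\sqrt{\log n}}=-\frac{2m(x)}{\sigma}. \tag{3.3}$$

The error decreases faster than every power of $\log n$ and more slowly than every power of $n$. The limit does not depend on $p$.

**Remark.** A simplex and its circumscribed ball have the same $m(x)$ at every point of the simplex. To see this, let the $v_j$ in (3.1) approach the vertices. So, on the scale of (3.3), a triangular field of view is as informative about its own points as the whole circumscribed disc.

### 3.2. General errors

**Theorem 3.** *Let $\Omega=\{|y|<\rho\}$ and $x\in\Omega$. Let $n,\lambda\ge1$, and suppose $\phi$ has no zero in $[0,\lambda]$. Then*

$$\sup_{g\in C^\infty_{p,B}}E|\hat g_\lambda(x)-g(x)|^2\le C\Big\{n^{-\gamma}+\lambda^{-2p}e^{-2m\lambda}+\frac{\lambda^2}{n}\Big(\int_0^\lambda\frac{e^{-m\omega}}{|\phi(\omega)|}d\omega\Big)^2\Big\}, \tag{3.4}$$

*where $C$ does not depend on $n$, $\lambda$ or the law of $\epsilon$.*

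**Theorem 4.** *Let $\Omega$ be bounded, open and convex, let $x\in\Omega$, and let $n,\lambda\ge1$.*

(i) *Suppose $\phi$ has $d$ continuous derivatives on $[\lambda,\infty)$, and $|\phi^{(i)}|\le n^{-1/2}$ there for $0\le i\le d$. Then*

$$\mathrm{MMSE}_n(x;\infty)\ge c\,\lambda^{-2p}e^{-2m\lambda}.$$

(ii) *Suppose $\epsilon$ has a bounded symmetric unimodal density $f_\epsilon$, and put $A_\epsilon=2+\sup f_\epsilon/P(|\epsilon|\le\frac14)$. Then, even if all lines are recorded,*

$$\mathrm{MMSE}_n(x;\infty)\ge c\,(A_\epsilon n)^{-\gamma}.$$

*Here $c>0$ is free of $n$ and $\lambda$. It depends on the law of $\epsilon$ only through an upper bound for the median of $|\epsilon|$.*

### 3.3. A body of fixed size

A fixed bound on the support eventually changes the order of the exponent.

**Theorem 5.** *Let $\epsilon\sim N(0,\sigma^2)$ with $\sigma>0$ fixed, let $\Omega=\{|y|<\rho\}$, and let $|x|<\rho<R<\infty$. Then*

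$$\lim_{n\to\infty}\frac{\log\log n}{\log n}\,\log\mathrm{MMSE}_n(x;R)=-2\operatorname{arsinh}\sqrt{\frac{\rho^2-|x|^2}{R^2-\rho^2}}. \tag{3.5}$$

## 4. How Far Does Time of Flight Make PET Local?

### 4.1. Zhang, Bickel and Ritov

For complete data in the plane, Zhang (1992) proved that the optimal rate with time of flight is $n^{-2p/(2p+3)}$. He observed that the estimator of Bickel and Ritov (1995) attains this rate without time of flight. For interior data the two experiments separate. One admits no uniformly consistent estimator, while the other has the rates of Section 3.

### 4.2. Earlier work on the interior problem

Without time of flight, a truncated filter recovers the jumps of $g$ but not its values (Katsevich and Ramm (1996)). Uniqueness returns if $g$ is known on a subregion; see Kudo et al. (2008) and the survey by Wang and Yu (2013). Bertola, Katsevich and Tovbis (2014) study the instability of the analytic continuation involved. With time of flight, Kao (2008) proposed windowed reconstruction methods, with regions of interest among the applications. We know of no earlier minimax rates for interior time-of-flight data, and have not met formula (2.4) elsewhere.

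Several of our tools come from other problems.

- Rates of the form $\exp(-c\sqrt{\log n})$ are familiar for smooth functionals in one-dimensional deconvolution (Butucea and Comte (2009)).
- The gain from a compact support in deconvolution was found by Meister (2007). Polynomial approximation followed by Hermite estimation is used as in Cai and Low (2011).
- The duality (3.2) is a known type of variance bound (Lim and McCann (2022)).
- The proof of Theorem 2 treats line integrals as $\bar\partial$-data, in the spirit of Novikov (2002). It bounds a value through an analytic disc, as in Poletsky (1993). The disc is selected by an electrostatic argument of Stieltjes type (Szegő (1975), Section 6.7).

### 4.3. Rate calculation

**Theorem 6.** *Let $\Omega=\{|y|<\rho\}$, $x\in\Omega$ and $m=(\rho^2-|x|^2)^{1/2}$. Write $\mathrm{MMSE}_n$ for $\mathrm{MMSE}_n(x;\infty)$.*

(i) *If only the lines are recorded, without time of flight, the minimax risk is bounded away from $0$. This holds for every $R>\rho$.*

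(ii) *If $|\phi(\omega)|\ge c\,e^{-\tau|\omega|}$ for all $\omega$, with $c>0$ and $\tau<m/\gamma$, then $\mathrm{MMSE}_n=O(n^{-\gamma})$. This order is exact if $\epsilon$ has a bounded unimodal density.*

(iii) *If $\epsilon$ is Cauchy with scale $\tau$, then $\mathrm{MMSE}_n=n^{-\min(\gamma,\,m/\tau)+o(1)}$.*

(iv) *If $\epsilon\sim N(0,\sigma^2)$ with $\sigma>0$ fixed, then*

$$\mathrm{MMSE}_n\asymp(\log n)^{-p}\exp\{-2m\sqrt{\log n}/\sigma\}.$$

(v) *If $\epsilon\sim N(0,\sigma_n^2)$ with $\sigma_n=s/\sqrt{\log n}$ and $s>0$ fixed, then $\mathrm{MMSE}_n=n^{-\min(\gamma,\,2m/s)+o(1)}$.*

### 4.4. Some remarks

1. Laplace errors satisfy the lower bound in (ii) for every $\tau>0$. Applying (ii) to a small ball about $x$, we get the complete-data rate at every point of every field of view, however small.
2. In the regime of (v), the complete-data exponent is retained if and only if $m\ge p\,\sigma_n\sqrt{\log n}/(2p+d+1)$. This says how large a field of view a given timing resolution requires.
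3. The results concern pointwise loss and a known timing law. As in Zhang's model, attenuation and transverse blur are ignored. The constant in Theorem 5 and the thresholds in Theorem 6 are established only for balls.

## 5. Proofs of the Results

Constants $c,C>0$ may change from line to line.

### 5.1. The inversion formula and the LDK

**Proof of Theorem 1.** Put $w=y-x$. Where $\chi(y_a)\ne1$ we have $|w_a|\ge\rho_1-|x|$. So by (2.2),

$$\int k_h\,da=K_h(w)+c_d\int\frac{1-\chi(y_a)}{|w_a|^d}\,da+O(h^p).$$

It remains to prove

$$\int\frac{1-\chi(y_a)}{|w_a|^d}\,da=-\int\frac{\nabla\chi(y_a)\cdot w_a}{|w_a|^d}\,J(y,a)\,da. \tag{5.1}$$

Both sides vanish if $|y|\le\rho_1$, so let $|y|>\rho_1$. For a unit vector $e\perp w$ and $0<\beta<\pi$, write

$$a=\cos\beta\,\frac w{|w|}+\sin\beta\,e,\qquad\theta=\sin\beta\,\frac w{|w|}-\cos\beta\,e.$$

Then $da$ is proportional to $\sin^{d-2}\beta\,d\beta\,de$. Also $w_a=(w\cdot\theta)\theta$ and $w\cdot\theta=|w|\sin\beta$. We have $\partial_\beta a=-\theta$ and $\partial_\beta\theta=a$, and $w$ lies in the span of $a$ and $\theta$. Hence

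$$\partial_\beta\frac{(y+x)\cdot a}{w\cdot\theta}=-\frac{|y|^2-|x|^2}{(w\cdot\theta)^2}.$$

Since $\chi$ is radial and $\partial_\beta|y_a|^2=2(y\cdot a)(y_a\cdot\theta)$, we also have $\partial_\beta\chi(y_a)=(y\cdot a)\nabla\chi(y_a)\cdot\theta$.

Near $\beta=0$ and $\beta=\pi$ the line passes close to $x$, so $1-\chi(y_a)$ vanishes there. Integration by parts gives

$$\int_0^\pi\frac{1-\chi(y_a)}{(w\cdot\theta)^2}\,d\beta=-\int_0^\pi\frac{\nabla\chi(y_a)\cdot w_a}{(w\cdot\theta)^2}\,J\,d\beta .$$

Multiply by $|w|^{2-d}=\sin^{d-2}\beta/(w\cdot\theta)^{d-2}$ and integrate over $e$. This gives (5.1), and so (2.3). Integrating (2.3) against $g$ gives (2.4). ∎

**Proof of Theorem 3.** The kernel $K_1$ is a Schwartz function with integral $1$ whose other moments all vanish. So (2.3) gives

$$\iint(k_h+\nu J)\,g\,dy\,da=g(x)+O(h^p). \tag{5.2}$$

By (2.2),

$$\int k_h^2\,da\le C\int_0^\infty\frac{\beta^{d-2}\,d\beta}{(h+|w|\beta)^{2d}}=Ch^{-d-1}|w|^{1-d}.$$

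Since $\int g(y)|y-x|^{1-d}dy\le C$, the $k_h$ part of (2.6) has variance at most $Cn^{-1}h^{-d-1}=Cn^{-\gamma}$. Also $h^{2p}=n^{-\gamma}$.

Where $\nu\ne0$, we have $\max(c,m-C/\lambda)\le\mu\le m$ and $|\nu|\le C\lambda$. Therefore

$$|\nu J_\lambda|\le C\lambda\int_0^\lambda\frac{e^{-m\omega}}{|\phi(\omega)|}\,d\omega .$$

By (2.1), this accounts for the last term of (3.4).

It remains to bound the bias caused by replacing $J$ with $J_\lambda$. Put

$$\Psi_\mu(t)=\int_{-1}^\infty e^{-\mu s+ist}(1-\psi(s))\,ds. \tag{5.3}$$

These functions are bounded in the Schwartz space when $\mu$ ranges over a compact subset of $(0,\infty)$. By (2.5) and the symmetry of $\epsilon$,

$$EJ_\lambda(y+\epsilon a,a)-J(y,a)=e^{-\mu\lambda}\operatorname{Re}\{(\mu+i\,x\cdot a)\,e^{i\lambda t}\Psi_\mu(t)\}.$$

Let $G(t)=\Psi_\mu(t)g(v+ta)$, let $\Delta$ be the difference operator with step $\pi/\lambda$, and let $j=\lceil p\rceil$. Then

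$$\Big|\int e^{i\lambda t}G\,dt\Big|=2^{-j}\Big|\int e^{i\lambda t}\Delta^jG\,dt\Big|\le C\lambda^{-p},$$

because $\|g\|_{(p)}\le B$ and $\Psi_\mu$ is a Schwartz function. Finally $\int_{a^\perp}|\nu|\,dv\le C$, since $\nu$ is supported in a shell of width $C/\lambda$. The additional bias is thus at most $C\lambda^{-p}e^{-m\lambda}$. ∎

**Proof of the upper bound in Theorem 5.** Now keep $\rho_1$ and $\chi$ fixed. Put

$$m_1=(\rho_1^2-|x|^2)^{1/2},\qquad r_1=(R^2-\rho_1^2)^{1/2},$$

and fix $0<\Gamma_1<\operatorname{arsinh}(m_1/r_1)$.

On a line where $\nu\neq0$, $g(v+ta)$ vanishes for $|t|>r_1$. The only poles of $J$, as a function of $t$, are $\pm i\mu$, and $\mu\ge m_1$. So $J$ is holomorphic and uniformly bounded inside the ellipse with foci $\pm r_1$ and minor semi-axis $r_1\sinh\Gamma_1$. By Bernstein's theorem (Trefethen (2013), Theorem 8.1), its $k$th Chebyshev coefficient on $[-r_1,r_1]$ is at most $Ce^{-k\Gamma_1}$ in modulus. The partial sum of degree $N$, written as $\sum_{k\le N}b_k(v,a)t^k$, therefore has error at most $Ce^{-N\Gamma_1}$ on that interval, and $|b_k|\le C^N$.

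Let $He_k$ be the monic Hermite polynomials for the standard normal law, and put $P_k(t)=\sigma^kHe_k(t/\sigma)$. For $|t|\le r_1$,

$$EP_k(t+\epsilon)=t^k,\qquad EP_k(t+\epsilon)^2=\sum_{i\le k}\binom ki^2t^{2(k-i)}\sigma^{2i}\,i!\le C^kk!.$$

Use $\sum_kb_kP_k$ in place of $J_\lambda$ in (2.6). By (2.1) and (5.2), the risk is at most

$$C\{n^{-\gamma}+e^{-2N\Gamma_1}+C^NN!/n\}.$$

For $0<\kappa<1$ and $N\sim(1-\kappa)\log n/\log\log n$, the last term is $n^{-\kappa+o(1)}$ and the middle term dominates. Let $\kappa\to0$, then $\Gamma_1\to\operatorname{arsinh}(m_1/r_1)$, and then $\rho_1\to\rho$. ∎

### 5.2. Convergence rate for a convex field of view

**Lemma 5.1.** *Formula (3.2) holds. Moreover, the supremum in (3.1) may be restricted to affinely independent families of at least three points with positive weights.*

**Proof.** If $\Omega\subset\{|y-o|<\rho\}$, then any family in (3.1) satisfies

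$$\sum\alpha_j|v_j-x|^2=\sum\alpha_j|v_j-o|^2-|x-o|^2\le\rho^2-|x-o|^2.$$

Conversely, $V(y)=m(y)^2+|y|^2$ is the supremum of $\sum\alpha_j|v_j|^2$ over families with mean $y$. So $V$ is concave on $\Omega$, and has an affine majorant $2o\cdot y+c$ that is exact at $x$. Put $\rho^2=c+|o|^2$. Since $V(y)>|y|^2$ on $\Omega$, we get $\Omega\subset\{|y-o|<\rho\}$. Also $\rho^2-|x-o|^2=m(x)^2$.

If the points of a family are affinely dependent, move the weights along an affine relation until one vanishes, in a direction that does not decrease $\sum\alpha_j|v_j|^2$. Repeating this gives an independent family. If only two points remain, split one into two nearby points, symmetrically and perpendicularly to the segment. This keeps the mean and increases the variance. ∎

It suffices to prove the upper bound in Theorem 2 for $R=\infty$. That class is translation invariant, so we take $x=0$. The next lemma is the geometric core of the proof.

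**Lemma 5.2.** *Let $v_1,\dots,v_N$ be affinely independent, with $N\ge3$. Let $\alpha_j>0$, $\sum\alpha_j=1$ and $\sum\alpha_jv_j=0$, and put $M^2=\sum\alpha_j|v_j|^2$. There is a holomorphic map $z$ from the open unit disc to $\mathbb C^d$ with $z(0)=0$ such that, with $b(\zeta)=|\operatorname{Im}z(\zeta)|$,*

(a) *for each $r<1$, $b(\zeta)\asymp|\zeta|$ on $|\zeta|\le r$;*

(b) *for $\zeta\ne0$, the line $\operatorname{Re}z(\zeta)+\mathbb R\operatorname{Im}z(\zeta)$ meets the convex hull of the $v_j$;*

(c) *the mean of $b$ over $|\zeta|=r$ tends to $M$ as $r\to1$.*

**Proof.** Put $c_{jk}=\alpha_j\alpha_k|v_j-v_k|^2$, so that $\sum_{j<k}c_{jk}=M^2$. Choose points $e_j=e^{i\vartheta_j}$ on the unit circle to maximise $\prod_{j<k}|e_j-e_k|^{c_{jk}}$. They are distinct, and differentiation gives

$$\sum_{k\ne j}c_{jk}\cot\frac{\vartheta_j-\vartheta_k}2=0\quad\text{for each }j. \tag{5.4}$$

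Define

$$s_j(\zeta)=\frac{e_j+\zeta}{e_j-\zeta},\qquad S=\sum\alpha_js_j,\qquad A=\sum\alpha_js_jv_j,\qquad z=\frac AS.$$

In the disc $\operatorname{Re}s_j>0$, so $z$ is holomorphic there, and $z(0)=0$. On the circle, $s_j(e^{i\vartheta})=i\cot\frac{\vartheta-\vartheta_j}2$.

(a) By affine independence, $z(\zeta)$ is real only if every $s_j/S$ is real. In that case

$$\frac{\operatorname{Im}s_j}{\operatorname{Re}s_j}=\frac{2\operatorname{Im}(\zeta\bar e_j)}{1-|\zeta|^2}$$

does not depend on $j$. A line meets a circle at most twice and $N\ge3$, so $\zeta=0$.

Near $0$, $\operatorname{Im}z=2\sum\alpha_j\operatorname{Im}(\zeta\bar e_j)v_j+O(|\zeta|^2)$. The only linear relations among the $v_j$ are multiples of $\sum\alpha_jv_j=0$. So the linear term vanishes only if $\operatorname{Im}(\zeta\bar e_j)$ does not depend on $j$, that is, only at $\zeta=0$. This proves (a).

(b) Taking real parts in $Sz=A$ gives

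$$\operatorname{Re}z-\frac{\operatorname{Im}S}{\operatorname{Re}S}\operatorname{Im}z=\sum_j\frac{\alpha_j\operatorname{Re}s_j}{\operatorname{Re}S}\,v_j,$$

which is a convex combination of the $v_j$.

(c) With the bilinear dot product on $\mathbb C^d$,

$$S\sum_j\alpha_js_j|v_j|^2-A\cdot A=\sum_{j<k}c_{jk}s_js_k. \tag{5.5}$$

The right side is rational and finite at infinity, with at most simple poles at the $e_j$. Its residues vanish by (5.4). It is therefore constant, equal to its value $M^2$ at $0$.

The function $S(e^{i\vartheta})/i$ decreases from $+\infty$ to $-\infty$ between consecutive poles. Since $S$ has degree $N$, its zeros are $N$ simple zeros $\zeta_1,\dots,\zeta_N$ on the circle. At these points $A(\zeta_k)=iw_k$ with $w_k\in\mathbb R^d$, and (5.5) gives $|w_k|=M$.

Using $S(0)=1$, $S(\infty)=-1$ and $z(0)=z(\infty)=0$, we obtain the partial fraction expansions

$$\frac1S=\sum_k\beta_k\frac{\zeta_k+\zeta}{\zeta_k-\zeta},\qquad z=i\sum_k\beta_kw_k\frac{\zeta_k+\zeta}{\zeta_k-\zeta}.$$

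Here $\sum\beta_k=1$, and $\beta_k>0$ because $\operatorname{Re}(1/S)>0$ in the disc. Thus $\operatorname{Im}z$ is a sum of Poisson kernels at the distinct points $\zeta_k$, with coefficients $\beta_kw_k$. As $r\to1$ these kernels concentrate on disjoint arcs. So the mean of $b$ tends to $\sum\beta_k|w_k|=M$. ∎

**Proof of the upper bound in Theorem 2.** Fix $0<m'<m$. By Lemmas 5.1 and 5.2, we can choose points $v_j\in\Omega$, a map $z$ and a radius $r<1$ such that the mean $M_r$ of $b$ over $|\zeta|=r$ exceeds $m'$. Constants below may depend on these choices, but not on $g$ or on the large parameter $\lambda$.

Let $H\ge0$ be smooth and radial, supported in the unit ball, with $\int H=1$. Put

$$\alpha=\min(p,\tfrac12),\qquad h=e^{-m\lambda/\alpha},\qquad\delta=h^d,\qquad H_h=h^{-d}H(\cdot/h),\qquad u=g*H_h.$$

Then $u$ is uniformly bounded and $\alpha$-Hölder, and $|u(0)-g(0)|\le Ch^\alpha$. The integral of $u$ along any line is at most $Ch^{1-d}$.

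*Step 1: a Cauchy transform along lines.* For $z\in\mathbb C^d$ with $\operatorname{Im}z\ne0$, write $b=|\operatorname{Im}z|$ and $a=\operatorname{Im}z/b$. Define

$$F(z)=\frac1{\pi i}\int\frac{u(\operatorname{Re}z+t\operatorname{Im}z)}{t-i}\,dt=\frac1\pi\int_0^\infty e^{-b\omega}\int e^{-i\omega l}u(\operatorname{Re}z+la)\,dl\,d\omega. \tag{5.6}$$

The real part of $F$ is the Poisson integral, at height $b$, of $u$ restricted to the line. Since $1+it=i(t-i)$,

$$\frac{\partial F}{\partial\bar z_k}=\frac1{2\pi b}\int\partial_ku(\operatorname{Re}z+la)\,dl. \tag{5.7}$$

To justify the differentiation, first take $H_h(\cdot-X)$ in place of $u$. The first derivatives of the resulting $F$ are locally bounded in $z$, uniformly in $X$. We may therefore integrate against $g(X)\,dX$, and $F$ is continuously differentiable.

*Step 2: an approximate inversion formula.* Let $\Phi$ be holomorphic in $|\zeta|<r$, with $\operatorname{Re}\Phi=b$ on $|\zeta|=r$ and $\Phi(0)=M_r$. It is smooth up to the boundary, because $b$ is smooth on that circle. Put

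$$W=\exp\{\lambda(\Phi-M_r)\},$$

and let $I(s)$ be the mean of $W(\zeta)F(z(\zeta))$ over $|\zeta|=s$. Stokes' theorem and (5.7) give

$$I(r)-I(\delta)=\frac1{2\pi^2}\int_{\delta<|\zeta|<r}\frac{W(\zeta)}{\zeta\,b(\zeta)}\ \overline{z'(\zeta)}\cdot\Big(\int\nabla u(\operatorname{Re}z+la)\,dl\Big)\,d\,\mathrm{area}(\zeta). \tag{5.8}$$

Call the right side $Z$.

On $|\zeta|=\delta$ we have $b\asymp\delta$ and $|z|\le C\delta$. Hence

$$\operatorname{Re}F=u(0)+O(\delta^\alpha),\qquad|F|\le C\{\log(1/\delta)+h^{1-d}\},\qquad|W-1|\le C\lambda\delta.$$

It follows that

$$\operatorname{Re}I(\delta)=g(0)+O(h^\alpha+\lambda h)=g(0)+O(e^{-m\lambda}).$$

On $|\zeta|=r$, define $F_\lambda$ by inserting the factor $\psi(\omega-\lambda)$ in the last integral of (5.6). With $\Psi$ as in (5.3),

$$|F-F_\lambda|\le\pi^{-1}e^{-b\lambda}\,\|\Psi_b\|_1\sup u\le Ce^{-b\lambda},$$

since $b$ is bounded above and below on this circle. There $|W|=e^{\lambda(b-M_r)}$, so $|W(F-F_\lambda)|\le Ce^{-\lambda M_r}$.

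Let $I_\lambda$ be the mean of $W(\zeta)F_\lambda(z(\zeta))$ over $|\zeta|=r$. We have proved that

$$g(0)=\operatorname{Re}(I_\lambda-Z)+O(e^{-m'\lambda}). \tag{5.9}$$

The expression $I_\lambda-Z$ is a superposition of integrals of the forms

$$\int e^{-i\omega l}u(y_0+la)\,dl\quad(0\le\omega\le\lambda),\qquad\int\partial_ku(y_0+la)\,dl. \tag{5.10}$$

The coefficients do not depend on $g$ and have total mass at most $e^{C\lambda}$. By Lemma 5.2(b), every line involved meets the convex hull $\Sigma$ of the $v_j$, which is a compact subset of $\Omega$.

*Step 3: unbiased estimation.* The first integral in (5.10) equals $\int k^0g$, where

$$k^0(y)=\int e^{-i\omega l}H_h(y_0+la-y)\,dl.$$

Since $k^0(y+ta)=e^{-i\omega t}k^0(y)$, it also equals $\phi(\omega)^{-1}\int k^0(y)f_g(y,a)\,dy$. The second integral is treated in the same way, with $\omega=0$ and $\partial_kH_h$ in place of $H_h$. So each integral in (5.10) has the form $\int k(y)f_g(y,a)\,dy$, where $|k|\le Ch^{-d}/\phi(\lambda)$ and $k$ is supported within distance $h$ of the line.

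A single direction has probability zero, so we average over rotations. Choose a fixed neighbourhood $\mathcal U$ of the identity in $SO(d)$ such that the sets $O\Sigma$, $O\in\mathcal U$, stay in a compact subset of $\Omega$. Steps 1 and 2 used only rotation invariant bounds on $g$. Hence (5.9) holds uniformly for the functions $g(O\,\cdot)$, with the same left side.

Average it over $O$ uniform in $\mathcal U$. For each $a$, the direction $Oa$ has density at most $1/\mathrm{Haar}(\mathcal U)$ with respect to the uniform distribution. Conditioning on $Oa$ in each term and taking real parts, we obtain a kernel $k$, independent of $g$, with

$$g(0)=\iint kf_g\,dy\,da+O(e^{-m'\lambda}),\qquad|k|\le e^{C\lambda}/\phi(\lambda).$$

For large $\lambda$ the width $h$ is small, so $k$ vanishes off $\mathcal L_\Omega$. By (2.1), the corresponding estimator has risk at most

$$Ce^{-2m'\lambda}+n^{-1}e^{2C\lambda+\sigma^2\lambda^2}.$$

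Take $\lambda=(1-\kappa)\sqrt{\log n}/\sigma$ with $0<\kappa<1$. The second term is then at most $n^{-\kappa+o(1)}$. Let $\kappa\to0$ and $m'\to m$. ∎

### 5.3. Lower bounds on the convergence rate

For $g_0,g_1$ in the class, put

$$D=\iint_{\mathcal L_\Omega}\frac{(f_{g_1}-f_{g_0})^2}{f_{g_0}}\,dy\,da.$$

The Kullback–Leibler divergence between the two Poisson processes is at most $nD$. The two-point bound (Tsybakov (2009), Theorem 2.2) gives

$$\mathrm{MMSE}_n\ge\tfrac1{16}\,e^{-nD}\,|g_1(x)-g_0(x)|^2. \tag{5.11}$$

Write $y=v+ta$ with $v\in a^\perp$. The lines meeting $\Omega$ have finite $dv\,da$ measure, so it suffices to bound the $t$-integral in $D$ uniformly over these lines. For a function $u$ and a given line, write $\tilde u(\omega)=\int e^{i\omega t}u(v+ta)\,dt$.

**Lemma 5.3.** *Let $U$ be holomorphic in $\operatorname{Re}q>0$, continuous in $\operatorname{Re}q\ge0$, and real for $q>0$. Put*

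$$u(y)=\operatorname{Re}U\big(\sqrt{\rho^2-|y|^2}\big),$$

*with either imaginary root when $|y|>\rho$. On every line with $|v|<\rho$:*

(a) *if $|U(q)|\le C(1+|q|)^{-2}e^{-\lambda\operatorname{Re}q}$, then $\tilde u(\omega)=0$ for $|\omega|\le\lambda$;*

(b) *if $|U(q)|\le C(1+|q|)^{-k-2}$, then $\int t^iu(v+ta)\,dt=0$ for $0\le i\le k$.*

**Proof.** For $\operatorname{Im}t>0$, the number $\rho^2-|v|^2-t^2$ avoids $(-\infty,0]$. Its principal root $Q(t)$ is therefore holomorphic with positive real part, and extends continuously to the real axis. Also $Q(t)+it\to0$ as $|t|\to\infty$.

Put $V(t)=U(Q(t))$. Then $u(v+ta)=\operatorname{Re}V(t)$ for real $t$.

In case (a), $|V(t)|\le C(1+|t|)^{-2}e^{-\lambda\operatorname{Im}t}$. Cauchy's theorem gives $\int e^{i\omega t}V\,dt=0$ for $\omega\ge-\lambda$. By conjugation, $\int e^{i\omega t}\bar V\,dt=0$ for $\omega\le\lambda$.

In case (b), $t^iV(t)=O(|t|^{-2})$, so $\int t^iV\,dt=0$. ∎

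Fix an integer $j>p+d+1$ for the rest of this section.

**Proof of Theorem 4.** (i) Take a ball attaining (3.2), and move the origin to its centre. Let $u_\lambda$ be given by Lemma 5.3 with

$$U(q)=q^{2j}(1+q)^{-4j}e^{-\lambda q}.$$

Differentiation with respect to $|y|^2$ acts on $U$ as $-(2q)^{-1}d/dq$. For $i<j$ and $\operatorname{Re}q\ge0$, the result of $i$ such differentiations is at most

$$C\lambda^i|q|^{2j-2i}\quad(|q|\le1),\qquad C\lambda^i|q|^{-2j-i}\quad(|q|\ge1).$$

So $u_\lambda$ is $j-1$ times continuously differentiable, also across $|y|=\rho$. Its $i$th derivatives are at most $C\lambda^i(1+|y|)^{-2j}$. Interpolating between two integer orders, we get

$$\|u_\lambda\|_{(p)}\le C\lambda^p,\qquad|u_\lambda(y)|\le C(1+|y|)^{-2j},\qquad u_\lambda(x)=c\,e^{-m\lambda}. \tag{5.12}$$

Take

$$g_0=c_0(1+|y|^2)^{-d},\qquad g_1=g_0+c_1\lambda^{-p}u_\lambda.$$

If $c_0$ and then $c_1$ are small enough, both functions lie in $C^\infty_{p,B}$ and $|g_1-g_0|\le g_0$.

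On lines meeting $\Omega$ we have $f_{g_0}\ge c(1+t^2)^{-d}$, where $c$ depends on a bound for the median of $|\epsilon|$. By Parseval's identity,

$$\int\frac{f_{u_\lambda}^2}{f_{g_0}}\,dt\le C\sum_{i\le d}\int|(\tilde u_\lambda\phi)^{(i)}|^2d\omega\le\frac Cn.$$

The last step holds because $\tilde u_\lambda$ vanishes on $[-\lambda,\lambda]$, and by (5.12) its derivatives of order at most $d$ are continuous and bounded in $L_2$. Now apply (5.11).

(ii) This follows Lemma 5.3 of Zhang (1992). For $\delta\le\frac14$ and all $t$,

$$P(|\epsilon-t|\le\delta)\le2\delta A_\epsilon\,P(|\epsilon-t|\le1).$$

For $|t|\ge\frac34$ this is a consequence of unimodality. For $|t|<\frac34$ it holds because $P(|\epsilon-t|\le1)\ge P(|\epsilon|\le\frac14)$.

Take $x=0$, $g_0$ as above, and $g_1=g_0+c_1\delta^pH(\cdot/\delta)$, with $H$ as in Section 5.2 and $H(0)>0$. The inequality gives $|f_{g_1}-f_{g_0}|\le CA_\epsilon\delta^{p+1}f_{g_0}$. Hence

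$$D\le CA_\epsilon\delta^{p+1}\int|g_1-g_0|\le CA_\epsilon\delta^{2p+d+1}.$$

Choose $\delta=\frac14(A_\epsilon n)^{-1/(2p+d+1)}$ and apply (5.11). ∎

**Proof of the lower bound in Theorem 2.** We localise the pair used for Theorem 4(i), in the same coordinates. Fix $0<\kappa<1$ and put

$$\lambda_n=\frac{\sqrt{\log n}}\sigma,\qquad\lambda=(1+2\kappa)\lambda_n,\qquad s=\frac{2\sigma}\kappa,\qquad T=4s\sqrt{\log n}.$$

Define

$$u^\circ=u_\lambda\,e^{-|y|^2/(2s^2)},\qquad u^*=u^\circ\,\eta\Big(\frac{|y|}{2T}\Big),$$

$$g_0=c_0(1+|y|^2)^{-d}\,\eta\Big(\frac{|y|}{4T}\Big),\qquad g_1=g_0+c_1\lambda^{-p}u^*.$$

The supports have radius $4T=o(R_n)$. So for small constants $c_0,c_1$ and large $n$, both functions belong to the class, and $|g_1-g_0|\le g_0$.

Consider a line meeting $\Omega$. Up to a factor at most $1$, $\tilde u^\circ$ is the convolution of $\tilde u_\lambda$ with the $N(0,s^{-2})$ density. Since $\tilde u_\lambda$ is bounded and vanishes on $[-\lambda,\lambda]$,

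$$|\tilde u^\circ(\omega)|\le Ce^{-s^2\kappa^2\lambda_n^2/2}=Cn^{-2}\quad\text{for }|\omega|\le(1+\kappa)\lambda_n.$$

Also $|\tilde u^*-\tilde u^\circ|\le Cn^{-2}$ and $|\tilde u^*|\le C$ everywhere. Parseval's identity then gives

$$\int f_{u^*}^2\,dt\le Cn^{-(1+\kappa)^2}.$$

For $|t|\le T$ we have $f_{g_0}\ge cT^{-2d}$. For $|t|>T$ we use $|f_{g_1}-f_{g_0}|\le f_{g_0}$ together with

$$\int_{|t|>T}|f_{u^*}|\,dt\le Ce^{-T^2/(8s^2)}+CP(|\epsilon|>T/2)\le Cn^{-2}.$$

Thus $nD\to0$, and (5.11) gives $\mathrm{MMSE}_n\ge c\lambda^{-2p}e^{-2m\lambda}$. Let $\kappa\to0$. ∎

**Proof of the lower bound in Theorem 5.** Put $r_0=(R^2-\rho^2)^{1/2}$ and $\Gamma=\operatorname{arsinh}(m/r_0)$. For odd $N>4j+2$, let $u_N$ be given by Lemma 5.3 with

$$U(q)=q^{2j}(q^2+r_0^2)^j\,G(q)^N,\qquad G(q)=\frac{r_0}{q+\sqrt{q^2+r_0^2}}.$$

On the closed right half-plane, $|G|\le\min(1,r_0/|q|)$, and $G(m)=e^{-\Gamma}$. If $q$ is imaginary with $|q|\ge r_0$, then $G(q)^N$ is imaginary. So $u_N$ vanishes for $|y|\ge R$, and

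$$|u_N(y)|\le C(R^2-|y|^2)_+^j,\qquad u_N(x)=c\,e^{-N\Gamma}.$$

We have $G'=-G/\sqrt{q^2+r_0^2}$. Each application of $q^{-1}d/dq$ therefore lowers the powers of $q$ and of $\sqrt{q^2+r_0^2}$ by at most two, at the cost of a factor $CN$. It follows that $u_N$ is $j-1$ times continuously differentiable, with $\|u_N\|_{(p)}\le CN^j$. For small constants $c_0,c_1$, the functions

$$g_0=c_0(R^2-|y|^2)_+^j,\qquad g_1=g_0+c_1N^{-j}u_N \tag{5.13}$$

lie in $C^R_{p,B}$.

On a line meeting $\Omega$, let $\mu_k=\int t^ku_N(v+ta)\,dt$. Then $|\mu_k|\le CR^k$. By Lemma 5.3(b), $\mu_k=0$ for $k\le N-4j-2$. With $f_\epsilon$ the $N(0,\sigma^2)$ density, the Hermite generating function gives

$$f_{u_N}(v+ta,a)=f_\epsilon(t)\sum_k\frac{\mu_k}{\sigma^kk!}He_k(t/\sigma).$$

Since $g_0(v+la)$ is even in $l$ and $|v|<\rho<R$,

$$f_{g_0}(v+ta,a)=f_\epsilon(t)\int g_0(v+la)\,e^{-l^2/(2\sigma^2)}\cosh(tl/\sigma^2)\,dl\ge cf_\epsilon(t).$$

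By orthogonality of the Hermite polynomials,

$$D\le C\sum_{k>N-4j-2}\frac{(R/\sigma)^{2k}}{k!}.$$

This is $o(1/n)$ when $N\sim(1+\kappa)\log n/\log\log n$ with $\kappa>0$. So (5.11) gives $\mathrm{MMSE}_n\ge cN^{-2j}e^{-2N\Gamma}$. Let $\kappa\to0$. ∎

### 5.4. Comparison of timing laws

**Proof of Theorem 6.** (i) We may assume $R<\infty$. Use (5.13) with $N$ fixed. Then $g_0$ and $g_1$ have the same integral along every line meeting $\Omega$, so the recorded lines have the same law. But $g_0(x)\ne g_1(x)$.

(ii) Take $\lambda=\gamma\log n/(2m)$ in (3.4). The second term is $O(n^{-\gamma})$. The third is at most

$$C\lambda^4\max\big(n^{-1},\ n^{-\gamma}n^{\gamma\tau/m-1}\big)=o(n^{-\gamma}).$$

The lower bound is Theorem 4(ii).

In the remaining cases $-\log\phi$ is convex. So the integrand in (3.4) is largest at an endpoint, and the third term is at most

$$\lambda^4\max\Big\{\frac1n,\ \frac{e^{-2m\lambda}}{n\,\phi(\lambda)^2}\Big\}. \tag{5.14}$$

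Let $\lambda_n$ solve $n\phi(\lambda_n)^2=1$.

(iv) Here $\lambda_n=\sqrt{\log n}/\sigma$. For $\lambda=\lambda_n-1$ we have $n\phi(\lambda)^2=e^{\sigma^2(2\lambda_n-1)}$, so the second term of (3.4) dominates. For the lower bound, note that $|\phi^{(i)}(\omega)|\le C(1+\sigma\omega)^d\phi(\omega)$ for $\omega\ge0$ and $i\le d$. Hence Theorem 4(i) applies with $\lambda=\lambda_n+1$ for large $n$. The two bounds have the same order.

(iii), (v) Here $e^{-2m\lambda_n}$ equals $n^{-m/\tau}$ and $n^{-2m/s}$ respectively, and $\lambda_n\asymp\log n$. The upper bounds follow from (3.4) and (5.14) with $\lambda=\lambda_n$. For every $\kappa>0$ and large $n$, Theorem 4(i) applies with $\lambda=(1+\kappa)\lambda_n$. Theorem 4(ii) applies with $A_\epsilon=O(\sqrt{\log n})$. Letting $\kappa\to0$ gives the matching lower bounds. ∎
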